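\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\Nn}{\mathcal{N}_n}
\newcommand{\ran}{\mathcal{R}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\und}{\quad\mbox{and}\quad}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Le}[Th]{Lemma}
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{rem}[Th]{Remark}
\newenvironment{pf}{\noindent{\bf Proof. }}{\hfill$\Box$\par\medskip}

\begin{document}

\title{Splitting normality preserving perturbations into normal\\ rank one steps: $2n-1$ is optimal for large $n$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
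Reis da Silva and Brandts showed in 2011 that a normality preserving $\theta$-Hermitian perturbation of rank $k$ can be carried out in $k$ steps, each of which adds a normal matrix of rank one and preserves normality. We ask how many such steps other normality preserving perturbations need. Any two normal $n\times n$ matrices can be joined in at most $2n-1$ steps by passing through a multiple of the identity. We prove that for all sufficiently large $n$, and all pairs outside a real algebraic subset of lower dimension, not one of these steps can be saved, although the perturbation has rank at most $n$. We also construct, for every $n\geq2$, a normality preserving normal perturbation of rank two that needs at least $n$ steps. Some worked examples are given at the end.
\end{abstract}

{\bf Keywords:} normal matrix, normality preserving perturbation, rank one update, rank distance, lower bound.

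\section{Introduction}
If two Hermitian matrices differ by a matrix of rank $k$, then the spectral decomposition of the difference leads from one to the other in $k$ updates of rank one, and all intermediate matrices are Hermitian. In the terminology of Glebsky and Rivera \cite{GlRi}, the rank distance on the Hermitian matrices is geodesic. This is the usual way to extend results on rank one perturbations, such as interlacing, to higher rank. The normal matrices do not form a linear space, and for them it is not clear how many updates are needed.

A single update is well understood. Ionascu \cite{Ion} characterized the rank one perturbations of a normal operator that are again normal. Reis da Silva and Brandts \cite{ReBr} studied {\em normality preserving} perturbations of a normal matrix $A$, that is, matrices $E$ for which $A+E$ is normal. They showed that if $E$ is normal of rank one, then it moves only eigenvalues that lie on one line in $\CC$. They also proved \cite[Theorem 4.12]{ReBr} that if $E$ has rank $k$ and is {\em $\theta$-Hermitian}, which means $E=\theta H$ with $H=H^*$ and $|\theta|=1$, then $E$ splits into $k$ successive normality preserving normal perturbations of rank one. Their description of the eigenvalues of $A+E$ rests on this splitting.

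In this paper we determine how far the splitting extends. For normal $n\times n$ matrices $A$ and $B$, let $\delta(A,B)$ be the least number of successive normality preserving normal rank one perturbations that turn $A$ into $B$. Then
\begin{equation}\label{bounds} \rank(B-A)\ \leq\ \delta(A,B)\ \leq\ 2n-1. \end{equation}
By \cite{ReBr} the left inequality is an equality when $B-A$ is $\theta$-Hermitian, and we know of no other lower bound in the literature. The right inequality comes from moving the eigenvalues of $A$ one by one to a common point, and then moving them out again along the eigenvectors of $B$. This seems wasteful, because a single step can move many eigenvalues and rotate their eigenvectors at the same time. Nevertheless, our main result, Theorem \ref{main}, states that {\em for all sufficiently large $n$, almost every pair of normal matrices satisfies $\delta(A,B)=2n-1$}. In that theorem $B-A$ is not required to be normal. Theorem \ref{ranktwo} shows that even if $B-A$ is normal of rank two, at least $n$ steps may be needed.

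The proof counts parameters by means of transcendence degrees, a method that goes back to work of Motzkin and Belaga on polynomial evaluation; see \cite[Chapter 5]{BuClSh}. The obvious count gives only about $n/2$ steps, since a normal matrix has $n^2+n$ real parameters and a normal matrix of rank one has $2n$. To do better, we use that a step has many parameters only if many eigenvalues lie on its line, and that it takes many steps to bring them there. Repeated steps on the same lines make this count too generous. We therefore first rearrange the steps, with the help of Wedderburn's rank reduction formula \cite{ChFuGo} and of projective transformations of the plane.

\subsection{Outline}
Section \ref{prelim} recalls the effect of one step on the eigenvalues and defines generic pairs. In Section \ref{split} we state the splitting problem, give the upper bound and the example of rank two, and set up the parameter count. Section \ref{rearr} shows that the steps can be rearranged so that they never stay long on one or two lines. The lower bound is proved in Section \ref{lower}, and Section \ref{illus} contains illustrations.

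\subsection{Notation}
The following symbols are used throughout.
\begin{itemize}
\item $\Nn$ is the set of normal complex $n\times n$ matrices, and $\TT=\{\theta\in\CC:|\theta|=1\}$,
\item $\sigma(A)$ is the spectrum of $A$ and $\ran(A)$ its range,
\item $\re A=(A+A^*)/2$ and $\im A=(A-A^*)/(2i)$,
\item a {\em line} with direction $\theta\in\TT$ is a set $z+\theta\RR$ with $z\in\CC$,
\item for $A\in\Nn$ and $S\subset\CC$, $\VV_A(S)$ is the sum of the eigenspaces for the eigenvalues in $S$, and $\mu_A(S)=\dim\VV_A(S)$.
\end{itemize}
We write $z$ for the set $\{z\}$ where no confusion can arise. All constants implied by $O(\cdot)$ are absolute.

\section{Preliminaries}\label{prelim}
This section collects known facts in the form in which we need them.

\subsection{Normal rank one perturbations and multiplicities}
The normal matrices of rank one are the matrices $\theta uu^*$ with $\theta\in\TT$ and $u\neq0$. The first lemma is contained in \cite[Section 4]{ReBr}.

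\begin{Le}\label{line} Let $A\in\Nn$ and $\theta\in\TT$.
\begin{itemize}
\item[(a)] If $u\neq0$ and $A+\theta uu^*$ is normal, then $u\in\VV_A(\ell)$ for exactly one line $\ell$ with direction $\theta$.
\item[(b)] If $\ell$ has direction $\theta$, and $H$ is Hermitian with $\ran(H)\subset\VV_A(\ell)$, then $A'=A+\theta H$ is normal, $\VV_{A'}(\ell)=\VV_A(\ell)$, and $A'=A$ on $\VV_A(\ell)^\perp$.
\end{itemize}
\end{Le}
\begin{pf} After a rotation, $\theta=1$. For Hermitian $H$ we have $\im(A+H)=\im A$, and $A+H$ is normal if and only if $H$ commutes with $\im A$. The eigenspaces of $\im A$ are the nonzero spaces $\VV_A(\ell)$ with $\ell$ horizontal. Both statements follow.
\end{pf}

In the situation of (a) we call the passage from $A$ to $A+\theta uu^*$ a {\em step on $\ell$}. Its reverse is a step on $\ell$ as well. In (b), the spectral decomposition of $H$ leads from $A$ to $A'$ in $\rank H$ steps on $\ell$. The next lemma is a form of strict interlacing.

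\begin{Le}\label{mult} Let $A'=A+\theta uu^*$ result from a step on $\ell$, and put
\[ D=\{z: u\not\perp\VV_A(z)\} \und N=\{z: u\not\perp\VV_{A'}(z)\}. \]
Then $D$ and $N$ are disjoint subsets of $\ell$ with $|D|=|N|\geq1$. Moreover, $\mu_{A'}(z)-\mu_A(z)$ equals $-1$ on $D$, equals $1$ on $N$, and vanishes elsewhere.
\end{Le}
\begin{pf} Both sets lie on $\ell$ by Lemma \ref{line}. The vector $u$ generates the same cyclic subspace $\mathcal K$ under $A$ as under $A'$. This subspace reduces both matrices, and they agree on $\mathcal K^\perp$. Their restrictions to $\mathcal K$ have simple eigenvalues, which form the sets $D$ and $N$, and no eigenvector of either restriction is orthogonal to $u$. If $z\in D\cap N$, with eigenvectors $x,x'\in\mathcal K$, then $0=x^*(A'-A)x'=\theta(x^*u)(u^*x')\neq0$, which is absurd.
\end{pf}

\subsection{Generic pairs of normal matrices}\label{gen}
We identify a matrix with the real and imaginary parts of its entries, and write $\QQ(A,B,\dots)$ for the subfield of $\RR$ that these generate. We use three standard facts from real algebraic geometry \cite{BoCoRo}. Projections of semialgebraic sets defined over $\QQ$ are again such sets. The dimension of such a set is the largest transcendence degree over $\QQ$ of one of its points. A semialgebraic set has the same dimension as its Zariski closure.

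The real algebraic set $\Nn$ has dimension $n^2+n$; see \cite{Huh}. We call $(A,B)\in\Nn\times\Nn$ {\em generic} if $\QQ(A,B)$ has the largest possible transcendence degree, $2(n^2+n)$.

\begin{Le}\label{position} If $(A,B)$ is generic, then
\begin{itemize}
\item[(G1)] $\sigma(A)\cup\sigma(B)$ consists of $2n$ points, no three of which are collinear;
\item[(G2)] three lines through three disjoint pairs of these points have no point in common.
\end{itemize}
\end{Le}
\begin{pf} Write $A=\sum\lambda_kP_k$ with mutually orthogonal projections $P_k$ of rank one, and likewise for $B$. The systems $(P_1,\dots,P_n)$ form an algebraic set over $\QQ$ of dimension $n^2-n$. Hence the $4n$ real and imaginary parts of the eigenvalues of $A$ and $B$ are algebraically independent. A failure of (G1) or (G2) would be an algebraic relation between them.
\end{pf}

\subsection{Rank reduction}
Let $H$ be Hermitian, and let the columns of $W$ be a basis of a subspace $\WW$. Assume that the compression of $H$ to $\WW$ is invertible, or equivalently, that $W^*HW$ is invertible. Wedderburn's formula \cite{ChFuGo} splits $H$ into the Hermitian matrices
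\begin{equation}\label{wedd} H_1=HW(W^*HW)^{-1}W^*H \und H_2=H-H_1. \end{equation}
Since $\ker H\cap\WW=\{0\}$ and $H_2$ vanishes on both of these spaces,
\begin{equation}\label{wedd2} \ran(H_1)=H\WW,\qquad \ran(H_2)\subset\ran(H)\cap\WW^\perp,\qquad \rank H_1+\rank H_2=\rank H. \end{equation}

\section{Normality preserving splitting}\label{split}
A {\em chain} of length $L$ from $A$ to $B$ is a sequence of normal matrices
\begin{equation}\label{chain} A=A_0,\ A_1,\ \dots,\ A_L=B \quad\mbox{with}\quad A_j-A_{j-1}=\theta_ju_ju_j^*,\quad \theta_j\in\TT,\quad u_j\neq0. \end{equation}

\noindent{\bf Normality preserving splitting. }{\em Given $A,B\in\Nn$, find the least length $\delta(A,B)$ of a chain from $A$ to $B$.}

\begin{rem}{\rm By \cite[Theorem 4.12]{ReBr}, $\delta(A,B)$ is also the least total rank of a sequence of normality preserving perturbations from $A$ to $B$, each of which is $\theta$-Hermitian for its own value of $\theta$. Rank one perturbations that are not normal do not count as steps in this paper.}
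\end{rem}

For a chain (\ref{chain}) we write $\mu_j=\mu_{A_j}$. We denote the line of step $j$ by $\ell_j$, and its sets from Lemma \ref{mult} by $D_j$ and $N_j$. By that lemma, for every point $z$ and every line $\ell$,
\begin{equation}\label{lip} |\mu_j(z)-\mu_{j-1}(z)|\leq1,\qquad |\mu_j(\ell)-\mu_{j-1}(\ell)|\leq1,\qquad \mu_j(\ell_j)=\mu_{j-1}(\ell_j). \end{equation}
If a set $S$ contains $\ell_{i+1},\dots,\ell_j$, then Lemma \ref{line} gives
\begin{equation}\label{const} \VV_{A_j}(S)=\VV_{A_i}(S), \und A_j=A_i \mbox{ on } \VV_{A_i}(S)^\perp. \end{equation}
In particular, if $\sigma(A)$ and $\sigma(B)$ are disjoint, then the lines of the chain cover $\sigma(A)\cup\sigma(B)$.

\subsection{An upper bound, and a normal perturbation of rank two}
\begin{Pro}\label{upper} For all $A,B\in\Nn$ we have $\delta(A,B)\leq2n-1$.
\end{Pro}
\begin{pf} Let $\lambda\in\sigma(A)$. In an orthonormal eigenbasis of $A$, replace the other diagonal entries by $\lambda$, one at a time. This gives $\lambda I$ in at most $n-1$ steps. In an orthonormal eigenbasis of $B$, at most $n$ more steps lead to $B$.
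\end{pf}

One might hope for a bound in terms of the rank of the perturbation when the perturbation is normal. There is no such bound.

\begin{Th}\label{ranktwo} For each $n\geq2$ there are $A,E\in\Nn$ with $\rank E=2$ and $A+E\in\Nn$ such that $\delta(A,A+E)\geq n$.
\end{Th}
\begin{pf} Let $y\in\RR^n$ have distinct nonzero entries with sum zero, and let $e$ be the vector of ones. Put $Y=\operatorname{diag}(y)$, $X=Y^{-1}$, and
\[ A=X+iY,\qquad E=ee^*-iyy^*. \]
Since $e^*y=0$, the matrix $E$ is normal of rank two. Since also $Xy=e$ and $Ye=y$,
\begin{equation}\label{inverse} (X+tee^*)(Y-tyy^*)=I \quad\mbox{for all } t\in\RR. \end{equation}
Thus $A+tE$ is normal, with its spectrum on the hyperbola $\re z\cdot\im z=1$. In Lemma \ref{mult}, applied to $X$ and $X+ee^*$, we have $D=\sigma(X)$. Therefore $A$ and $A+E$ together have $2n$ distinct eigenvalues. The lines of a chain must cover them, and a line meets the hyperbola at most twice.
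\end{pf}

\subsection{Counting the parameters in a chain}
The {\em weight} of step $j$ is
\begin{equation} g_j=\mu_{j-1}(D_j)+\mu_j(N_j)\ \leq\ 2n. \end{equation}
It does not change when the chain is reversed.

\begin{Le}\label{count} Every chain that joins a generic pair satisfies
\begin{equation}\label{total} \sum_{j=1}^L g_j\ \geq\ n^2+n, \end{equation}
and, for each $z\in\CC$,
\begin{equation}\label{totalz} 2\sum_{j=1}^L\mu_{j-1}(D_j)\ \geq\ n^2+n-2+|\{j:z\in N_j\}|. \end{equation}
\end{Le}
\begin{pf} The field $\QQ(A_0,\dots,A_L)$ has transcendence degree at least $n^2+n$ over $\QQ(A_0)$. Let $F$ be the algebraic closure of $\QQ(A_0,\dots,A_{j-1})$ in $\RR$. The eigenvalues of $A_{j-1}$ lie in $F(i)$, and its eigenspaces have bases over $F(i)$. So $u_j$ is a combination of $\mu_{j-1}(D_j)$ vectors over $F(i)$, and after multiplying $u_j$ by a unimodular number, one coefficient is real. Together with $\theta_j$, step $j$ thus raises the transcendence degree by at most $2\mu_{j-1}(D_j)$. This gives $2\sum\mu_{j-1}(D_j)\geq n^2+n$. The reversed chain gives $2\sum\mu_j(N_j)\geq n^2+n$, and (\ref{total}) follows.

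For (\ref{totalz}), adjoin $\re z$ and $\im z$ at the start, which costs at most $2$. If $z\in N_j$, then $\ell_j$ passes through $z$ and a point of $D_j$. These are distinct and lie in $F(i)$. Hence $\theta_j\in F(i)$, and the bound for step $j$ drops by one.
\end{pf}

The weight can be estimated from the eigenvalues on the line alone. In this estimate, finitely many chosen points need to be counted only once.

\begin{Le} For every step of a chain and every finite set $Z\subset\CC$,
\begin{equation}\label{weight} g_j\ \leq\ \mu_{j-1}(\ell_j\cap Z)+2\mu_{j-1}(\ell_j\setminus Z)+|Z|. \end{equation}
\end{Le}
\begin{pf} By Lemma \ref{mult}, $g_j=\mu_{j-1}(D_j\cup N_j)+|N_j|\leq\mu_{j-1}(\ell_j)+|D_j|$. Every point of $D_j$ is an eigenvalue of $A_{j-1}$, so $|D_j|\leq|Z|+\mu_{j-1}(\ell_j\setminus Z)$.
\end{pf}

\section{Rearranging the steps of a chain}\label{rearr}
We call a chain {\em minimal} if it joins a generic pair, and no shorter chain joins any generic pair in $\Nn\times\Nn$. Minimal chains exist, and no part of a minimal chain can be replaced by a shorter one. We record the lines of consecutive steps as a word. For instance, $a^kb$ stands for $k$ steps on a line $a$ followed by one step on a line $b$.

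\subsection{Projective transformations}
To apply (\ref{wedd}) we need certain compressions to be invertible. This can be arranged by transforming the whole chain. Let $f=\varepsilon\re$ or $f=\varepsilon\im$, where $\varepsilon\in\QQ$ is so small that $1+f>0$ at all eigenvalues of all matrices in the chain. Put
\[ \varphi(z)=\frac{z}{1+f(z)},\qquad\mbox{so that}\qquad \varphi(C)=C(I+f(C))^{-1} \]
for each matrix $C$ in the chain. The map $\varphi$ is a projective transformation of the real plane, with inverse $z\mapsto z/(1-f(z))$. For a line $\ell$ of the chain, we write $\varphi(\ell)$ for the line that contains its image. Distinct lines have distinct images, and $\varphi(C)$ is normal with the same eigenspaces as $C$.

\begin{Le}\label{proj} Applying $\varphi$ to all matrices of a minimal chain gives a minimal chain with lines $\varphi(\ell_j)$. The vector of its $j$-th step is obtained by applying a function of $A_{j-1}$ to $u_j$.
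\end{Le}
\begin{pf} Let $C'=C+\theta uu^*$ result from a step on $\ell$. With $G=I+f(C)$ and $G'=I+f(C')=G+f(\theta)uu^*$, and because $G$ commutes with $C$,
\[ \varphi(C')-\varphi(C)=G^{-1}(GC'-CG')(G')^{-1}=G^{-1}(\theta G-f(\theta)C)\,uu^*(G')^{-1}. \]
This matrix is nonzero since $\varphi$ is invertible, so it has rank one, and its range is as stated. It vanishes on $\VV_C(\ell)^\perp$. On $\VV_C(\ell)$, both $\varphi(C)$ and $\varphi(C')$ are normal with spectrum on $\varphi(\ell)$, so their difference is a Hermitian matrix times the direction of $\varphi(\ell)$. Thus we have a step on $\varphi(\ell)$. Finally $\QQ(\varphi(A),\varphi(B))=\QQ(A,B)$, so the new end points are generic.
\end{pf}

\begin{Le}\label{nondeg} Let $C$ be a matrix and $\ell$ a line of a chain, let $z\in\ell$, and let $\WW\subset\VV_C(\ell)$ be a subspace with $\WW\cap\VV_C(z)=\{0\}$. Then $\varphi$ can be chosen such that $1+f(z)>0$ and the compression of $\varphi(C)-\varphi(z)I$ to $\WW$ is invertible.
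\end{Le}
\begin{pf} On $\VV_C(\ell)$ write $C=zI+\theta H$, with $\theta$ the direction of $\ell$ and $H$ Hermitian. Take $\varepsilon\neq0$ small, and choose between $\re$ and $\im$ such that $f(\theta)\neq0$. A direct computation gives, for $x\in\sigma(H)$,
\[ \varphi(z+\theta x)-\varphi(z)=\frac{\gamma x}{1+\eta x},\qquad \eta=\frac{f(\theta)}{1+f(z)},\qquad \gamma=\frac{\theta-\eta z}{1+f(z)}\neq0. \]
The determinant of the compression of $\eta H(I+\eta H)^{-1}$ to $\WW$ is a rational function of $\eta$. As $\eta\to\infty$, this matrix tends to the orthogonal projection onto $\ran(H)$, whose compression is positive definite because $\WW\cap\ker H=\{0\}$. So the determinant has finitely many zeros, whereas $\eta$ takes infinitely many values for small rational $\varepsilon$.
\end{pf}

Below, {\em after a transformation} means after applying finitely many such maps to the entire chain. We keep the old names for the images of matrices, points and lines.

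\subsection{Steps on one line and on two lines}
Of several consecutive steps on the same line, all but one can be postponed.

\begin{Le}\label{postpone} After a transformation, a part $a^kb$ of a minimal chain, with $k\geq2$ and $a\neq b$, can be replaced by a part $aba^{k-1}$.
\end{Le}
\begin{pf} Let the steps on $a$ lead from $C$ to $C'=C+\theta H$, and the step on $b$ from $C'$ to $C''=C'+\theta'uu^*$. Here $H$ is Hermitian with range in $\VV=\VV_C(a)=\VV_{C'}(a)$, and $\rank H=k$ by minimality. Write $u=v+w$ with $v\in\VV$ and $w\perp\VV$. Then $v\in\VV_{C'}(a\cap b)$ and $w\in\VV_{C'}(b\setminus a)$.

We split $H=H_1+H_2$ into Hermitian matrices with ranges in $\VV$ such that
\[ \rank H_1=1,\qquad \rank H_2=k-1,\qquad H_2v=0. \]
If $Hv=0$, take for $H_1$ a rank one term in a spectral decomposition of $H$. Otherwise $a\cap b$ is a point $z$, and $\theta Hv=(zI-C)v\neq0$. Apply Lemma \ref{nondeg} to the span of $v$. By Lemma \ref{proj}, the transformation replaces $v$ by a multiple of itself. Afterwards either $v=0$, which is the previous case, or $v^*Hv\neq0$, and we use (\ref{wedd}) with $W=v$.

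Now consider the matrices
\[ C,\qquad C_1=C+\theta H_1=C'-\theta H_2,\qquad C_2=C_1+\theta'uu^*,\qquad C''=C_2+\theta H_2. \]
The passage from $C$ to $C_1$ is a step on $a$. Since $C_1$ agrees with $C'$ on $v$ and on $\VV^\perp$, we have $u\in\VV_{C_1}(b)$, so the passage to $C_2$ is a step on $b$. The matrices $\im(\bar\theta C_1)$ and $\im(\bar\theta C_2)$ agree on $u^\perp$, and hence $\VV\cap u^\perp\subset\VV_{C_2}(a)$. Because $H_2u=0$, the range of $H_2$ lies in $\VV\cap u^\perp$. Thus $k-1$ steps on $a$ lead from $C_2$ to $C''$.
\end{pf}

Steps that use only two lines can be sorted into three blocks.

\begin{Le}\label{sort} After a transformation, a part of a minimal chain that uses only two distinct lines $a$ and $b$ can be replaced by a part $a^pb^qa^r$, where $p,q,r\geq0$, with the same number of steps on each line as before.
\end{Le}
\begin{pf} If $a$ and $b$ are parallel, then by Lemma \ref{line} none of the steps changes the spaces $\VV(a)$ and $\VV(b)$, and they can be taken in any order. So let $a$ and $b$ have directions $\theta$ and $\theta'$ and meet in $z$. By (\ref{const}) we may restrict to the fixed subspace $\VV(a\cup b)$. The normal matrices with spectrum in $a\cup b$ are exactly the matrices
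\[ zI+\theta X+\theta'Y \quad\mbox{with $X,Y$ Hermitian and } XY=0. \]
The pair $(X,Y)$ is unique, and $\VV(a)=\ker Y$, $\VV(b)=\ker X$, $\VV(a\setminus z)=\ran(X)$. A step on $a$ changes only $X$, and a step on $b$ only $Y$. If the given part leads from $(X,Y)$ to $(X',Y')$, it therefore has at least $\rank(X'-X)$ steps on $a$ and at least $\rank(Y'-Y)$ steps on $b$.

Let $\UU=\ran(X)\cap\ran(X')$ and $\WW=\ran(X)\cap\UU^\perp$. Transformations do not change these spaces, so by Lemma \ref{nondeg} we may assume that the compression of $X$ to $\WW$ is invertible. Split $X=X_1+X_2$ as in (\ref{wedd}), with $X_1=0$ if $\WW=\{0\}$. Then $\ran(X_2)\subset\UU$ by (\ref{wedd2}), and so $X_2Y=X_2Y'=0$. Lemma \ref{line}(b) now shows that
\[ (X,Y)\ \longrightarrow\ (X_2,Y)\ \longrightarrow\ (X_2,Y')\ \longrightarrow\ (X',Y') \]
can be realized as $a^pb^qa^r$, with $p=\rank X_1$, $q=\rank(Y'-Y)$ and $r=\rank(X'-X_2)$.

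No nonzero vector of $\ran(X_1)=X\WW$ is orthogonal to $\WW$. Hence $\ran(X_1)\cap\ran(X')=\ran(X_1)\cap\UU=\{0\}$. On the other hand, $\ran(X'-X_2)\subset\ran(X')$. The ranks of two Hermitian matrices add if their ranges meet only in zero. Applied to $X'-X=(X'-X_2)-X_1$, this gives $p+r=\rank(X'-X)$. So the number of steps has not increased on either line, and by minimality it has not decreased.
\end{pf}

\subsection{Chains that keep changing lines}
Together, the two lemmas give the form of chain that we will use in the count.

\begin{Pro}\label{normal} There is a minimal chain, of length $L$ say, such that among its first $L-6$ steps,
\begin{itemize}
\item[(a)] any two consecutive steps are on different lines;
\item[(b)] any eight consecutive steps use at least three different lines.
\end{itemize}
\end{Pro}
\begin{pf} We rearrange a minimal chain from left to right, starting at position $i=1$. Let $a=\ell_i$. Suppose that at least three lines occur from position $i$ on, and let $b$ and $c$ be the second and third in order of appearance. Apply Lemma \ref{sort} to the steps strictly between step $i$ and the next step on $c$. From position $i$ on, the chain then begins with $a^pb^qa^rc$, where $p,q\geq1$ and $r\geq0$. Next apply Lemma \ref{postpone} repeatedly. Omitting the steps that end up to the right of $c$, we obtain
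\[ \begin{array}{ll}
r=0: & a^pb^qc\to a^pbc\to aba^{p-1}c\to abc \mbox{ or } abac,\\[1mm]
r\geq1,\ q=1: & a^pba^rc\to a^pbac\to aba^pc\to abac,\\[1mm]
r\geq1,\ q\geq2: & a^pb^qa^rc\to a^pb^qac\to a^pbab^{q-1}c\to a^pbabc\to aba^pbc\\
 & \phantom{a^pb^qa^rc}\to ababa^{p-1}c\to ababc \mbox{ or } ababac.
\end{array} \]
In each case an alternating word of length between two and five, which starts with $a$, is followed by $c$. Take the position of this $c$ as the new $i$ and repeat. The earlier lines are changed only by transformations.

The process stops when the steps from $i$ on use at most two lines. By (G1) and (\ref{const}), these steps act in a reducing subspace of dimension at most four. By Proposition \ref{upper} and minimality there are at most seven of them, so $i\geq L-6$. Up to position $i$, consecutive lines differ. Each value taken by $i$, other than the first, ends a triple of steps on three different lines, and successive values differ by at most five. This proves (a) and (b).
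\end{pf}

\section{The lower bound}\label{lower}
We now show that for large $n$ no chain of length $L\leq2n-2$ joins a generic pair. An exact count shows that such a chain has no eigenvalue of multiplicity close to $n$. An asymptotic count then shows that without such an eigenvalue, the chain of Proposition \ref{normal} has too little weight. Both arguments use the number
\[ M_j=\mu_0(\ell_1\cup\dots\cup\ell_j) \]
of eigenvalues of $A$ that are covered by the first $j$ lines, with $M_0=0$.

\subsection{Eigenvalues of high multiplicity}
\begin{Pro}\label{high} If a chain of length $L\leq2n-2$ joins a generic pair, then $\mu_t(z)\leq\frac{39}{40}n$ for all $0\leq t\leq L$ and all $z\in\CC$.
\end{Pro}
\begin{pf} Fix $t$ and $z$, and write $r_j=\mu_j(z)$ and $s=n-r_t$. Suppose that $\alpha$ steps raise $r_j$, that $\beta$ steps lower it, and that $\nu$ steps leave it unchanged. Put
\[ d=r_0+\alpha=r_L+\beta \und h=n-d. \]
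By (G1), $r_0+r_L\leq1$, so $2d\leq1+L-\nu\leq2n-1-\nu$. Also $r_t\leq d$. Hence
\begin{equation}\label{h} \nu\leq2h-1,\qquad 1\leq h\leq s,\qquad \alpha\geq d-1. \end{equation}
Just before the $k$-th lowering step, counted from the end, the multiplicity of $z$ is at most $r_L+k$. Therefore
\begin{equation}\label{atz} 2\sum_{j:\,z\in D_j}r_{j-1}\ \leq\ d(d+1). \end{equation}
It remains to bound the contribution of the points other than $z$ to (\ref{totalz}).

At most $\nu$ steps have a line that misses $z$. Call a step {\em regular} if its line contains $z$ and has not been used before. Assign each point of $\sigma(A)\cup\sigma(B)$ to the first step whose line contains it. By (G1) each step receives at most two points, and by (G2) at most two regular steps receive two. A step on a line used before receives none. As there are $2n$ points, at least $2n-2-2\nu$ steps are regular. Thus {\em at most $2\nu$ steps are not regular}. The same assignment shows that $M_j\leq j+\nu+2\leq j+2s+1$.

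Next we claim that for every $j$,
\begin{equation}\label{few} \mu_{j-1}(\ell_j\setminus z)\leq6s \und \mu_j(\ell_j\setminus z)\leq6s. \end{equation}
Reversing the chain if necessary, we may assume $j\leq t$. From $L-t\geq r_t-1$ we get $t\leq n+s-1$, and so $r_j\geq r_t-(t-j)\geq j-2s+1$. By (\ref{const}), applied to $\ell_1\cup\dots\cup\ell_j\cup\{z\}$,
\[ \mu_j(\ell_j\setminus z)+r_j\ \leq\ M_j+1\ \leq\ j+2s+2. \]
Thus $\mu_j(\ell_j\setminus z)\leq4s+1$, and $\mu_{j-1}(\ell_j\setminus z)\leq4s+2$ by (\ref{lip}). This proves (\ref{few}).

If step $j$ is regular, then no earlier line through $z$ meets $\ell_j\setminus z$. Hence
\[ \mu_{j-1}(\ell_j\setminus z)\ \leq\ \mu_0(\ell_j\setminus z)+\sum_{i:\,z\notin\ell_i}|N_i\cap\ell_j|. \]
The sets $\ell_j\setminus z$ of the regular steps are disjoint, and each $N_i$ in this sum has at most $6s$ elements by (\ref{few}). Summing over the regular steps therefore gives at most $n+6\nu s$. By (\ref{few}), the other steps add at most $12\nu s$, so that
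\begin{equation}\label{offz} \sum_{j=1}^L\mu_{j-1}(D_j\setminus z)\ \leq\ n+18\nu s. \end{equation}
Inserting (\ref{atz}) and (\ref{offz}) in (\ref{totalz}) yields
\[ n^2+n-2+(d-1)\ \leq\ d(d+1)+2n+36\nu s. \]
With $d=n-h$ and (\ref{h}), this becomes
\[ (2h-1)n\ \leq\ h^2+3+36\nu s\ \leq\ 40(2h-1)s. \]
We conclude that $s\geq n/40$.
\end{pf}

\subsection{The weight of the first steps}
One step can cover two new eigenvalues of $A$, so $M_j$ may grow twice as fast as $j$. However, nearly all steps that do so have small weight. The next proposition shows that the weight lost in this way offsets whatever is gained later.

\begin{Pro}\label{first} Let a chain of length $L\leq2n$ join a generic pair, and assume that $\ell_j=\ell_{j+1}$ for at most six values of $j$. Then for $0\leq t\leq L$,
\[ \sum_{j=1}^t g_j\ \leq\ \frac{t^2}{2}+O(n^{7/4}). \]
\end{Pro}
\begin{pf} Put $\omega=\lceil n^{3/4}\rceil$ and $\Delta_j=M_j-M_{j-1}\in\{0,1,2\}$. Cut the chain into $O(n^{1/4})$ blocks of at most $\omega$ consecutive steps, and consider a block that starts from $A_\tau$. Call a point $z$ {\em heavy} if $\mu_\tau(z)\geq\omega$, and a line $\ell$ {\em rich} if $\mu_\tau(\ell\setminus z)\geq\omega$ for all $z\in\ell$. There are at most $n^{1/4}$ heavy points. Counted with multiplicity, a rich line carries
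\[ \sum_{z\in\ell}\mu_\tau(z)\mu_\tau(\ell\setminus z)\ \geq\ \omega^2 \]
ordered pairs of unequal eigenvalues. Such a pair determines the line, so there are at most $n^2/\omega^2\leq n^{1/2}$ rich lines.

Call step $j$ of the block {\em exceptional} if $\Delta_j\geq1$ and $\ell_j$ is rich, or if $\Delta_j=2$ and $\ell_j$ contains a heavy point. Only the first step on a given line can have $\Delta_j\geq1$. By (G2), a given point lies on the lines of at most two steps with $\Delta_j=2$. So all blocks together have $O(n^{3/4})$ exceptional steps. For the other steps, (\ref{lip}) and (\ref{weight}) give
\begin{equation}\label{types} \begin{array}{ll} g_j\leq\mu_j(z_j)+O(\omega)\ \mbox{ for some } z_j\in\ell_j, & \mbox{if } \Delta_j=1,\\[1mm] g_j=O(\omega), & \mbox{if } \Delta_j=2. \end{array} \end{equation}

Let $v_j=\max(M_j-j,0)$, so that $0\leq v_j\leq j$. We claim that if steps $j$ and $j+1$ are not exceptional and $\ell_j\neq\ell_{j+1}$, then
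\begin{equation}\label{pair} g_j+g_{j+1}\ \leq\ 2j+(2-\Delta_j-\Delta_{j+1})v_j+O(\omega). \end{equation}
By (\ref{lip}) we may use $\mu=\mu_j$ in the estimates for both steps, at the cost of $O(1)$. By (G1), (\ref{lip}) and (\ref{const}),
\[ \mu(\ell)\leq j+2 \mbox{ for every line $\ell$}, \und \mu(\ell_j\cup\ell_{j+1})\leq M_{j+1}\leq j+v_j+2. \]
We go through the values of $\Delta_j$ and $\Delta_{j+1}$, in either order, and omit terms $O(\omega)$.
\begin{itemize}
\item {\em Values $0,0$.} By (\ref{weight}) with $Z=\ell_j\cap\ell_{j+1}$, the sum is at most $2\mu(\ell_j\cup\ell_{j+1})\leq2j+2v_j$.
\item {\em Values $0,1$.} Let $\ell$ be the line of the step with value $0$, and $z$ the point that (\ref{types}) gives for the other step. By (\ref{weight}) with $Z=\{z\}$, the sum is at most $2\mu(\ell)$ if $z\in\ell$, and at most $2\mu(\ell)+\mu(z)$ if $z\notin\ell$. In both cases this equals $\mu(\ell)+\mu(\ell\cup\{z\})\leq2j+v_j$.
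\item {\em Values $0,2$ or $1,1$.} By (\ref{weight}) and (\ref{types}), the sum is at most $2j$.
\item {\em Values $1,2$.} The sum is at most $j\leq2j-v_j$.
\item {\em Values $2,2$.} The sum is at most $0\leq2j-2v_j$.
\end{itemize}
This proves (\ref{pair}).

Now put $P_j=(j^2-v_j^2)/2$. The function $\max(x,0)^2/2$ has the Lipschitz derivative $\max(x,0)$, and therefore
\[ P_{j+1}-P_{j-1}=2j+(2-\Delta_j-\Delta_{j+1})v_j+O(1). \]
So (\ref{pair}) says that $g_j+g_{j+1}\leq P_{j+1}-P_{j-1}+O(\omega)$. For the $O(n^{3/4})$ pairs not covered by (\ref{pair}), the same holds trivially with error $O(n)$. Sum over the odd $j<t$, and add $g_t\leq2n$ if $t$ is odd. Since $P_0=0$ and $P_j\leq j^2/2$, the result follows.
\end{pf}

\subsection{The weight of the central steps}
Applied from both ends of the chain in Proposition \ref{normal}, the last result bounds the total weight by $L^2/4+O(n^{7/4})$. With (\ref{total}), this already gives $L\geq2n-O(n^{3/4})$. The exact value follows from a closer look at the middle of the chain.

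\begin{Th}\label{main} There is an $n_0$ such that for all $n\geq n_0$, every generic pair $(A,B)\in\Nn\times\Nn$ satisfies
\[ \delta(A,B)=2n-1. \]
For these $n$, the maximum of $\delta$ is thus $2n-1$, and the pairs that do not attain it lie in a real algebraic subset of $\Nn\times\Nn$ of lower dimension.
\end{Th}
\begin{pf} Suppose that some generic pair is joined in at most $2n-2$ steps. Take the chain of Proposition \ref{normal}. Its length satisfies $L\leq2n-2$, and $L\geq n$ by (G1), because its lines cover both spectra.

For an integer $0\leq T\leq n$, call step $j$ {\em central} if $n-T<j\leq L-(n-T)$. There are at most $2T$ central steps. By Proposition \ref{first}, applied to the chain and to its reverse, the other steps have total weight at most $(n-T)^2+O(n^{7/4})$. Hence (\ref{total}) gives
\begin{equation}\label{central} \sum_{j\ {\rm central}}g_j\ \geq\ 2nT-T^2-O(n^{7/4}). \end{equation}
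We use this for two values of $T$.

First we show that at some moment nearly all eigenvalues are collinear. Let $m$ be the maximum of $\mu_t(\ell)$ over all $t$ and all lines $\ell$. Consider eight consecutive steps $j+1,\dots,j+8$ among the first $L-6$. Let $Z$ be the set of points where two distinct lines of these steps meet, so $|Z|\leq28$. Let $k(z)$ be the number of these steps whose line contains $z$. By (\ref{weight}) and (\ref{lip}),
\[ g_{j+1}+\dots+g_{j+8}\ \leq\ \sum_z w(z)\mu_j(z)+O(1),\qquad w(z)=\left\{\begin{array}{rl} k(z), & z\in Z,\\ 2k(z), & z\notin Z.\end{array}\right. \]
By Proposition \ref{normal}(a), no line is used more than four times, so $w(z)\leq8$. Equality requires that $z$ lies on all the lines, or on a line that is used four times. By Proposition \ref{normal}(b), at most one line is used four times. Thus the points with $w(z)=8$ are collinear, and the eight steps have weight at most $7n+m+O(1)$.

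Put $\kappa=(n-m)/8$. All but $O(1)$ of the central steps can be divided into such groups of eight, so the left side of (\ref{central}) is at most $2T(n-\kappa)+O(n)$. Therefore $2T\kappa-T^2\leq O(n^{7/4})$, and the choice $T=\lfloor\kappa\rfloor$ gives $\kappa=O(n^{7/8})$. So there are $t$ and $\ell$ with
\begin{equation}\label{full} \mu_t(\ell)\ \geq\ n-O(n^{7/8}). \end{equation}

Since $\mu_0(\ell)\leq2$ and $\mu_L(\ell)\leq2$, it follows from (\ref{lip}) that at least $n-O(n^{7/8})$ of the first $t$ steps are on lines other than $\ell$. The same holds for the last $L-t$ steps. As $L\leq2n$, we find that $t=n+O(n^{7/8})$, and that only $O(n^{7/8})$ steps are on $\ell$. Those steps have total weight $O(n^{15/8})$.

Now take $T=\lfloor n/200\rfloor$, and let $j$ be a central step with $\ell_j\neq\ell$. Then $|j-t|\leq T+O(n^{7/8})$. By (\ref{full}) and (\ref{lip}), at most $T+O(n^{7/8})$ eigenvalues of $A_{j-1}$ lie off $\ell$. The set $Z=\ell_j\cap\ell$ has at most one point, so (\ref{weight}) and Proposition \ref{high} give
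\[ g_j\ \leq\ \frac{39}{40}n+2T+O(n^{7/8}). \]
Comparing with (\ref{central}), we obtain
\[ 2nT-T^2\ \leq\ 2T\left(\frac{39}{40}n+2T\right)+O(n^{15/8}), \]
that is, $nT/20-5T^2\leq O(n^{15/8})$. The left side equals $n^2/8000+O(n)$, which is a contradiction for large $n$. Together with Proposition \ref{upper}, this proves the first statement.

The pairs with $\delta(A,B)\leq2n-2$ form a semialgebraic set defined over $\QQ$. It contains no generic pair. By Section \ref{gen}, its Zariski closure has dimension less than $2(n^2+n)$.
\end{pf}

\begin{rem}{\rm The set $\Nn$ is the image of the connected real analytic manifold $U(n)\times\CC^n$ under $(U,\lambda)\mapsto U\operatorname{diag}(\lambda)U^*$. A proper algebraic subset of $\Nn\times\Nn$ therefore has measure zero in these parameters, and is closed and nowhere dense. So for $n\geq n_0$, almost every pair has a neighborhood in $\Nn\times\Nn$ on which $\delta=2n-1$. Allowing a sufficiently small error in $A$ and $B$ does not save a step.}
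\end{rem}

\begin{rem}{\rm We have not computed $n_0$, and the value that the proof would give is very large. We do not know whether Theorem \ref{main} holds for all $n$. Nor do we know the maximum of $\delta(A,A+E)$ when $E$ is required to be normal. For $n\geq2$ it lies between $n$ and $2n-1$, by Theorem \ref{ranktwo} and Proposition \ref{upper}.}
\end{rem}

\section{Illustrations}\label{illus}
We close with examples for each of the last three sections.

\subsection{Illustrations belonging to Section \ref{split}}
The choice $y=(1,2,-3)^T$ in the proof of Theorem \ref{ranktwo} gives
\[ A=\begin{bmatrix}1+i&0&0\\0&\frac12+2i&0\\0&0&-\frac13-3i\end{bmatrix} \und E=\begin{bmatrix}1-i&1-2i&1+3i\\1-2i&1-4i&1+6i\\1+3i&1+6i&1-9i\end{bmatrix}. \]
By (\ref{inverse}), $A+tE$ is normal for real $t$. Its eigenvalues are the numbers $x+i/x$, where
\[ 6x^3-(7+18t)x^2+14tx+1=0. \]
They move along arcs of a hyperbola. Under a normality preserving $\theta$-Hermitian perturbation they would move along parallel lines \cite[Theorem 4.14]{ReBr}.

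\subsection{Illustrations belonging to Section \ref{rearr}}
To see the construction of Lemma \ref{postpone}, let $a=\RR$, $b=1+i\RR$ and $u=(1,-1)^T$, and take
\[ C=\begin{bmatrix}-1&0\\0&2\end{bmatrix},\qquad C'=\begin{bmatrix}2&1\\1&2\end{bmatrix},\qquad C''=C'+iuu^*=\begin{bmatrix}2+i&1-i\\1-i&2+i\end{bmatrix}. \]
Since $H=C'-C$ has rank two and $C'u=u$, this gives a chain $aab$. Here $v=u$, $Hv=(2,1)^T$ and $v^*Hv=1$, so no transformation is needed. Formula (\ref{wedd}) gives
\[ H_1=\begin{bmatrix}4&2\\2&1\end{bmatrix},\qquad H_2=-\begin{bmatrix}1&1\\1&1\end{bmatrix},\qquad C_1=\begin{bmatrix}3&2\\2&3\end{bmatrix},\qquad C_2=\begin{bmatrix}3+i&2-i\\2-i&3+i\end{bmatrix}. \]
The single step $H_1$ already makes $u$ an eigenvector for the eigenvalue $1$, and $C,C_1,C_2,C''$ is a chain $aba$.

\subsection{Illustrations belonging to Section \ref{lower}}
For a generic pair, the chain of Proposition \ref{upper} has the weights
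\[ 3,\ 4,\ \dots,\ n+1,\quad n+1,\ n,\ \dots,\ 2, \]
with sum $n^2+3n-2$. Its lines are all different. So the leading terms in (\ref{total}) and, for $t\leq n$, in Proposition \ref{first} cannot be improved.

Finally, the need for $2n-1$ steps can be due entirely to the normality of the intermediate matrices. Take a generic pair with $n\geq n_0$, and add to $B$ a rational multiple of $I$ so large that $\re(B-A)$ is positive definite. The pair remains generic. By simultaneous congruence there are an invertible matrix $S$, with columns $s_1,\dots,s_n$, and real numbers $\rho_1,\dots,\rho_n$ such that $\re(B-A)=SS^*$ and $\im(B-A)=S\operatorname{diag}(\rho)S^*$. Hence
\[ B-A=\sum_{k=1}^n(1+i\rho_k)s_ks_k^* \]
is a sum of $n$ normal matrices of rank one. By Theorem \ref{main}, every decomposition of $B-A$ into normal matrices of rank one that preserves normality at each stage has at least $2n-1$ terms.

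\end{document}
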